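\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Var}{Var}

\title{The Exact Rank Distribution of Low-Rank Inducing Norm Minimization under Gaussian Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Minimizing a low-rank inducing norm solves a rank constrained problem whenever the minimizer happens to have the target rank. This work determines how often that happens, and by how much the target is missed otherwise, when the constraints are $k$ Gaussian linear equations with a fixed non-zero right-hand side.

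For every norm, we express the law of the direction of the minimizer exactly through the projections of one Gaussian point onto the balls of that norm. For the low-rank inducing Frobenius and spectral norms, which include the nuclear norm, this gives the entire distribution of the rank in all dimensions: the rank is at most $q$ with the probability that an explicit sum of conditionally independent Bernoulli variables reaches $k$. For $n\times n$ matrices and any target rank $r<n$, exactness is lost when $k$ is of order $r^{2/3}n^{1/3}$ in the spectral case and $r^{2/3}n^{4/3}/(n-r)$ in the Frobenius case. The corresponding threshold for every larger rank is also determined up to constant factors.

\section{Introduction}
\subsection*{Background}
Let $\|\cdot\|_g$ be a unitarily invariant norm on $\R^{n\times m}$. A basic non-convex problem is
\begin{equation}\label{eq:nonconvex}
\begin{aligned}
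&\underset{X}{\text{minimize}} && \|X\|_g\\
&\text{subject to} && \rk(X)\le r,\quad \ip{A_i}{X}=b_i,\ 1\le i\le k.
\end{aligned}
\end{equation}
Grussler and Giselsson \cite{GGnorms} replace the cost and the rank constraint by their joint convex envelope, the low-rank inducing norm $\|\cdot\|_{g,r*}$. This leads to
\begin{equation}\label{eq:convex}
\begin{aligned}
&\underset{X}{\text{minimize}} && \|X\|_{g,r*}\\
&\text{subject to} && \ip{A_i}{X}=b_i,\ 1\le i\le k.
\end{aligned}
\end{equation}
A solution $X^\star$ of rank at most $r$ also solves \eqref{eq:nonconvex}, and the relaxation is then called \emph{exact}. The same device applies to structured low-rank approximation \cite{GRG}. In \cite{GGprox}, the associated proximal mappings are computed by a search over two integers $(t,s)$, which describe a block of tied singular values around position $r$. This makes \eqref{eq:convex} solvable at large scale.

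\subsection*{Problem}
The certificate $\rk(X^\star)\le r$ is available only after \eqref{eq:convex} has been solved. One would like to know beforehand how many constraints the relaxation tolerates, how this depends on $g$ and $r$, and how large the rank is when exactness fails. The last question also bears on the suggestion in \cite{GGprox} to compute only a few leading singular values.

We answer these questions in the following average-case model:
\begin{equation}\label{eq:model}
A_1,\dots,A_k \text{ are independent standard Gaussian, and } b\ne0 \text{ is fixed}.
\end{equation}
No low-rank solution is planted. The model is equivalent to the approximation of a Gaussian matrix under $k-1$ Gaussian homogeneous constraints (see Section~\ref{sec:norms}).

\subsection*{Contribution}
Our main finding is that, under \eqref{eq:model}, the proximal mapping determines the answer exactly. Project a standard Gaussian point $G$ onto the balls of a norm and let the radius grow. Theorem~\ref{thm:law} writes the law of the direction of $X^\star$ as an integral along this path, for every norm and every $k$. If the path leaves a cone $\C$ only once, at a point $F(G)$ that depends regularly on $G$, then the integral collapses (Theorem~\ref{thm:exit}). With $P_k:=\Prob(X^\star\in\C)$, one obtains
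\begin{equation}\label{eq:intro}
\sum_k (P_k-P_{k+1})\,z^k=\E\det\bigl(I+(z-1)F'(G)\bigr).
\end{equation}

For the low-rank inducing Frobenius and spectral norms and $\C=\{\rk\le q\}$, the $(t,s)$ structure makes $F$ and the eigenvalues of $F'$ explicit. This yields the distribution of $\rk(X^\star)$ for all $n,m,r,k$ (Theorem~\ref{thm:rank}).

For square matrices, we then show that the rank passes $q\ge r$ when $k$ is of order
\[
(q-r+1)\,q^{2/3}n^{1/3}\quad\text{(spectral)},\qquad
(q-r+1)\,\frac{q^{2/3}n^{4/3}}{n-r}\quad\text{(Frobenius)},
\]
uniformly in $1\le r\le q<n$ (Theorem~\ref{thm:threshold}). For $r=\lfloor n/2\rfloor$, both relaxations tolerate an order of $n$ constraints, after which the excess rank grows like $k/n$. For $r=n-1$, the Frobenius relaxation tolerates an order of $n^2$ constraints, and the spectral one only an order of $n$.

For comparison, the worst-case theory of Li and Xie \cite{LiXie}, which extends that of Pataki \cite{Pataki}, bounds the excess rank by about $\sqrt{2k}$. It guarantees exactness only for a bounded number of constraints. Other semi-definite relaxations are known to be exact under low noise \cite{Cifuentes}, or for random quadratic programs with sufficiently few constraints \cite{BurerYe,WangKK}.

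The closest exact result is due to Amelunxen and B\"urgisser \cite{AB}. They express the rank distribution of a random semi-definite program through Mehta-type integrals and leave the asymptotics open. Their model has Gaussian data in all variables of a cone, so it does not cover the epigraph form of \eqref{eq:convex}. For linear optimization over correlation matrices with a Gaussian objective, the optimal rank has recently been found to be of order $n^{2/5}$ \cite{RandomSDP}. Our model gives the same exponent at $r=1$, $k=n$. Finally, Gaussian programs are related to projections in \cite{ALMT,TOH} through concentration and comparison inequalities. Those results locate macroscopic transitions, whereas \eqref{eq:intro} is an identity and distinguishes rank $r$ from rank $r+1$.

\subsection*{Outline}
Sections~\ref{sec:prelim} and~\ref{sec:norms} fix notation and recall the norms. Section~\ref{sec:main} states the results, first for general norms and then for the Frobenius and spectral cases. Section~\ref{sec:case} specializes them to the nuclear norm and checks one value independently. The proofs are in the appendix.

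\section{Preliminaries}\label{sec:prelim}
We assume $n\le m$ and identify $\R^{n\times m}$ with $\R^d$, $d=nm$. The Euclidean norm is $|\cdot|$, and $\sigma_1\ge\dots\ge\sigma_n$ are the singular values. Throughout, $G$ is standard Gaussian in $\R^d$, $\phi$ is its density, and $\omega$ is the area of the unit sphere. We write $F'$ for the derivative of a map, $\adj$ for the adjugate, and $a_+:=\max\{a,0\}$. A \emph{cone} is a Borel set that is invariant under positive scaling. It need not be convex.

Let $B$ be the unit ball of a norm $\|\cdot\|$. The projection $\Pi_{\gamma B}$ equals the identity minus the proximal mapping of $\gamma$ times the dual norm. It is the $1$-Lipschitz gradient of a convex function and is constant on normal rays. Hence, for almost every $Z$, the matrix $J=\Pi_B'(Z)$ satisfies
\begin{equation}\label{eq:J}
J=J^\T,\qquad 0\preceq J\preceq I,\qquad J\,(Z-\Pi_B(Z))=0.
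\end{equation}
Besides the area formula for Lipschitz maps \cite{EG}, we use the following facts (see \cite{Dacorogna} for the first two and \cite{BGVV} for the third).
\begin{itemize}
\item \emph{Piola identity}: for locally Lipschitz $f,h:\R^d\to\R^d$, it holds in the weak sense that $\dv(\adj(f')h)=\trace(\adj(f')h')$.
\item \emph{Weak continuity}: if $f_i\to f$ locally uniformly with locally bounded Lipschitz constants, then $\det f_i'\to\det f'$ locally weakly-$*$ in $L^\infty$.
\item \emph{Log-concavity}: marginals of log-concave functions are log-concave. A random variable $V\ge0$ with a log-concave density satisfies $\E V^2\lesssim(\E V)^2$ and $\Prob(V\le\varepsilon\E V)\lesssim\varepsilon$.
\end{itemize}
The symbols $\lesssim$ and $\asymp$ hide absolute constants. For random $V$, the notation $V\lesssim_P v$ means that $V/v$ is bounded in probability, uniformly in all parameters. If the same holds for $v/V$, we write $V\asymp_P v$.

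\section{Low-Rank Inducing Norms}\label{sec:norms}
Let $g$ be a symmetric gauge function with dual $g^D$. The norm $\|\cdot\|_{g,r*}$ is the dual of
\[
\|Y\|_{g^D,r}:=g^D(\sigma_1(Y),\dots,\sigma_r(Y),0,\dots,0),
\]
and it agrees with $\|\cdot\|_g$ on matrices of rank at most $r$ \cite{GGnorms}. The Frobenius case is $g=\ell_2$. The spectral case is $g=\ell_\infty$, where $\|X\|_{\ell_\infty,r*}=\max\{\sigma_1(X),\frac1r\sum_i\sigma_i(X)\}$. For $r=1$, both are the nuclear norm. If the solution to \eqref{eq:convex} is unique, then \eqref{eq:nonconvex} and \eqref{eq:convex} have the same value if and only if $\rk(X^\star)\le r$.

Under \eqref{eq:model}, an orthogonal recombination of the equations turns $b$ into a positive multiple of the last unit vector without changing the law of the $A_i$. Put $N:=A_k$ and let $A$ have rows $A_1,\dots,A_{k-1}$. For any norm, the solutions to \eqref{eq:convex} are then almost surely positive multiples of those to
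\begin{equation}\label{eq:max}
\max\{\ip{N}{x}: x\in B,\ Ax=0\}.
\end{equation}
The same is true for the minimizers of $\frac12\|X\|^2-\ip NX$ subject to $AX=0$. For $\|\cdot\|=\|\cdot\|_{\ell_2,r*}$, this is the relaxation in \cite{GRG} of
\[
\min\{|N-X|^2:\ \rk(X)\le r,\ AX=0\}.
\]
Our results therefore apply to this approximation problem as well.

\section{Rank Distribution}\label{sec:main}
\subsection{General framework}
Let $\|\cdot\|$ be any norm on $\R^d$, $d\ge2$, and let $X^\star$ minimize it subject to $\ip{A_i}X=b_i$, $1\le i\le k$, under \eqref{eq:model}. For a cone $\C$, set
\[
P_k:=\Prob(X^\star\in\C)\quad(1\le k\le d),\qquad P_{d+1}:=0 .
\]
The \emph{projection path} is $X_\gamma:=\Pi_{\gamma B}(G)$, $0<\gamma<\|G\|$. We write $J_\gamma:=\Pi_{\gamma B}'(G)$.

\begin{thm}\label{thm:law}
The minimizer $X^\star$ is almost surely unique. For every cone $\C$ and $z\in\R$,
\[
\sum_{k=1}^dP_kz^{k-1}=\E\int_0^{\|G\|}\mathbf 1_{\C}(X_\gamma)\,
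\bigl\langle G,(I-J_\gamma)\adj\bigl(I+(z-1)J_\gamma\bigr)X_\gamma\bigr\rangle\,\frac{d\gamma}{\gamma}.
\]
\end{thm}
This covers every low-rank inducing norm and every rank. The integral can be evaluated when the path leaves $\C$ only once.

\begin{defn}\label{def:exit}
A positively homogeneous function $\tau$ is an \emph{exit radius} of $\C$ if
\begin{enumerate}
\item[i.] almost surely, $0<\tau(G)<\|G\|$, and $X_\gamma\in\C\Leftrightarrow\gamma\le\tau(G)$ for all $0<\gamma<\|G\|$;
\item[ii.] $\tau$ is locally Lipschitz on an open cone $\U$ whose complement has $(d-1)$-dimensional Hausdorff measure zero, and $\E|\nabla\tau(G)|<\infty$.
\end{enumerate}
The \emph{exit map} is $F(G):=\Pi_{\tau(G)B}(G)$.
\end{defn}

\begin{thm}\label{thm:exit}
If $\C$ has an exit radius, then for all $z\in\R$,
\[
\sum_{k=1}^d(P_k-P_{k+1})\,z^k=\E\det\bigl(I+(z-1)F'(G)\bigr).
\]
\end{thm}
Theorems~\ref{thm:law} and~\ref{thm:exit} are proven in Sections~\ref{app:law} and~\ref{app:exit}.

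\subsection{Low-rank inducing Frobenius and spectral norms}
Let $1\le r\le q<n$ and $\sigma_i=\sigma_i(G)$. Define
\begin{equation}\label{eq:delta}
\delta:=\min_{1\le t\le r}\frac1t\sum_{i=r-t+1}^{q}(\sigma_i-\sigma_{q+1}),\qquad c:=\frac{\delta}{\delta+\sigma_{q+1}},
\end{equation}
and let $t$ be the almost surely unique minimizer. We will see that the exit map of $\{\rk\le q\}$ replaces $\sigma_i$ by
\begin{equation}\label{eq:xi}
\xi_i:=\begin{cases}
\delta\ \text{ for } g=\ell_\infty,\quad c\,\sigma_i\ \text{ for } g=\ell_2, & \text{if } i\le r-t,\\
\sigma_i-\sigma_{q+1}, & \text{if } r-t<i\le q,\\
0, & \text{if } i>q.
\end{cases}
\end{equation}
These are the three blocks of \cite{GGprox}, with $s=q-r$. Given $G$, let $K_q$ be a sum of independent Bernoulli variables with the following success probabilities:
\begin{enumerate}
\item[(a)] $1$, taken $q-r+t$ times, and for $g=\ell_2$ also $c$, taken $r-t$ times;
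\item[(b)] $\dfrac{\xi_i-\xi_l}{\sigma_i-\sigma_l}$ and $\dfrac{\xi_i+\xi_l}{\sigma_i+\sigma_l}$ for all $1\le i<l\le n$;
\item[(c)] $\xi_i/\sigma_i$ for all $1\le i\le n$, each taken $m-n$ times.
\end{enumerate}

\begin{thm}\label{thm:rank}
Assume \eqref{eq:model}, $g\in\{\ell_2,\ell_\infty\}$, $1\le r\le q<n\le m$ and $1\le k\le nm$. Then the solution to \eqref{eq:convex} has rank at least $r$ almost surely, and
\begin{equation}\label{eq:rank}
\Prob(\rk(X^\star)\le q)=\Prob(K_q\ge k).
\end{equation}
In particular, the relaxation is exact with probability $\Prob(K_r\ge k)$. Moreover, $T_q:=\sum_i\sigma_i\xi_i$ satisfies
\begin{equation}\label{eq:moments}
\E[T_q\mid K_q]=K_q,\qquad \Var(T_q\mid K_q)\le2K_q .
\end{equation}
\end{thm}
The proof is in Section~\ref{app:rank}. By \eqref{eq:moments}, $K_q$ is close to $T_q$ in relative terms whenever it is large. For $q=r$ we have $t=1$, so that exactness is governed by a single gap:
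\[
T_r=(\sigma_r-\sigma_{r+1})\sum_{i\le r}\sigma_i\quad(g=\ell_\infty),\qquad
T_r=\Bigl(1-\frac{\sigma_{r+1}}{\sigma_r}\Bigr)\sum_{i\le r}\sigma_i^2\quad(g=\ell_2).
\]

\subsection{Thresholds}
\begin{thm}\label{thm:threshold}
In the setting of Theorem~\ref{thm:rank}, let $m=n$ and
\[
\kappa_q:=(q-r+1)\,q^{2/3}n^{1/3}\times\begin{cases}1,& g=\ell_\infty,\\ n/(n-r),& g=\ell_2.\end{cases}
\]
For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, such that
\[
\Prob(\rk(X^\star)\le q)\ge1-\varepsilon\ \text{ if } k\le\kappa_q/C,\qquad
\Prob(\rk(X^\star)\le q)\le\varepsilon\ \text{ if } k\ge C\kappa_q .
\]
\end{thm}

The constants can be identified for fixed and for proportional ranks. For $m=n\to\infty$, any fixed number of the variables $(\sigma_i^2-4n)/(2^{4/3}n^{1/3})$ converge jointly in distribution to the points $a_1>a_2>\cdots$ of the $\beta=1$ Airy point process \cite{Soshnikov,RRV}. The empirical law of the $\sigma_i/\sqrt n$ converges to the quarter-circle law $\mu$ on $[0,2]$.

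\begin{cor}\label{cor:limits}
Let $m=n\to\infty$ and $g\in\{\ell_2,\ell_\infty\}$.
\begin{enumerate}
\item[i.] If $r\le q$ are fixed, then in distribution
\[
\frac{K_q}{n^{1/3}}\to2^{1/3}\min_{1\le t\le r}\frac rt\sum_{i=r-t+1}^q(a_i-a_{q+1}).
\]
\item[ii.] Let $r/n\to\bar r$ and $q/n\to\bar q$ with $0<\bar r<\bar q<1$. Define $\bar\nu,\bar\delta>0$ by $\mu([\bar\nu,2])=\bar q$ and $\int\min\{1,(x-\bar\nu)_+/\bar\delta\}\,d\mu=\bar r$. Then in probability
\[
\frac{K_q}{n^2}\to\int x\min\{h(x),(x-\bar\nu)_+\}\,d\mu(x),
\]
where $h(x)=\bar\delta$ for $g=\ell_\infty$ and $h(x)=\bar\delta x/(\bar\delta+\bar\nu)$ for $g=\ell_2$.
\end{enumerate}
\end{cor}
Both results are proven in Section~\ref{app:threshold}.

\section{Case Study: Nuclear Norm}\label{sec:case}
For $r=1$, the exit map is soft-thresholding at $\sigma_{q+1}$. By Theorem~\ref{thm:threshold}, an $n\times n$ nuclear norm minimizer has rank one with probability tending to one if $k/n^{1/3}\to0$. If $k/n^{1/3}\to\infty$, its rank is of order $k^{3/5}n^{-1/5}$.

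Now let $n=m=2$ and $q=1$. The non-zero success probabilities are $1$, $1$ and $(\sigma_1-\sigma_2)/(\sigma_1+\sigma_2)$. The polar angle of $(\sigma_1,\sigma_2)$ has density $2\cos2\vartheta$ on $[0,\pi/4]$. For $k=3$, Theorem~\ref{thm:rank} therefore gives
\[
\Prob(\rk(X^\star)=1)=\int_0^{\pi/4}2(\cos\vartheta-\sin\vartheta)^2\,d\vartheta=\frac\pi2-1 .
\]

This value can be checked directly. Split $X=(u,v)$ orthogonally into a scaled rotation and a scaled reflection. The nuclear norm is $\sqrt2\max\{|u|,|v|\}$, and $X$ is singular if and only if $|u|=|v|$. Up to scaling, the feasible set is a line $G_0+\lambda G_1$ with independent Gaussian $G_0,G_1$. The solution has $|u|>|v|$ if and only if this inequality holds at the point of the line where $|u|$ is smallest. At that point, $|u|^2=\chi_1^2$ and $|v|^2=(1+\lambda^2)\chi_2^2$, where $1+\lambda^2=(1-U^2)^{-1}$, $U$ is uniform on $[0,1]$, and $\chi_1^2,\chi_2^2,U$ are independent. Hence
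\[
\Prob(|u|>|v|)=1-\int_0^1(2-U^2)^{-1/2}dU=1-\frac\pi4 .
\]
By symmetry, the rank is one with probability $1-2(1-\pi/4)=\pi/2-1$.

\section{Conclusion}
Under Gaussian constraints, the proximal mapping of a norm determines the law of the direction of its minimizer. For the low-rank inducing Frobenius and spectral norms, this gives the probability of exactness and the distribution of the excess rank. Both can be estimated from singular values of Gaussian matrices, without solving any optimization problem. The proofs use the rotational invariance of \eqref{eq:model}. They do not cover structured constraints such as Hankel or completion patterns, or right-hand sides that depend on the $A_i$.

\appendix
\section{Appendix}
\subsection{Two Identities}
\begin{lem}\label{lem:scale}
Let $F$ be locally Lipschitz on an open set and $\theta_1,\theta_2>0$. Suppose that $\Gamma:=\theta_1F+\theta_2(\mathrm{id}-F)$ is a locally bi-Lipschitz bijection of this set with $F\circ\Gamma=\theta_1F$. Then, with $M_z:=I+(z-1)F'$, almost everywhere
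\[
(F'\circ\Gamma)\,\Gamma'=\theta_1F',\qquad (M_z\circ\Gamma)\,\Gamma'=\theta_2M_{z\theta_1/\theta_2}.
\]
\end{lem}
\begin{proof}
The first identity is the chain rule. It gives $(M_z\circ\Gamma)\Gamma'=\Gamma'+(z-1)\theta_1F'=\theta_2(I-F')+z\theta_1F'$.
\end{proof}

The next lemma relates two classical integrals for parabolic cylinder functions.

\begin{lem}\label{lem:integral}
Let $a>0$, $j\ge1$, $\rho:=\sqrt{1+|\lambda|^2}$ and $m_i:=\int_0^\infty\gamma^ie^{-(a+\gamma)^2/2}d\gamma$. The measure $(j-1)!\,(2\pi)^{-j/2}\rho^{-j-1}e^{-\rho^2a^2/2}d\lambda$ on $\R^j$ has mass $m_{j-1}$, and it integrates $j-a^2|\lambda|^2$ to $m_{j+1}$.
\end{lem}
\begin{proof}
Integrating the mass and $m_{j-1}$ against $a^{p-1}da$, $\operatorname{Re}p>0$, gives
\[
(j-1)!\,2^{\frac{p-j}2-1}\frac{\Gamma(\frac p2)\Gamma(\frac{p+1}2)}{\Gamma(\frac{p+j+1}2)}
\quad\text{and}\quad
(j-1)!\,2^{\frac{p+j}2-1}\frac{\Gamma(p)\Gamma(\frac{p+j}2)}{\Gamma(p+j)},
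\]
respectively. These Mellin transforms agree by the duplication formula, which proves the first claim. Applying $-a\partial_a-a^2$ shows that $a^2|\lambda|^2$ integrates to $am_j$. Finally, $jm_{j-1}=am_j+m_{j+1}$ by partial integration.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}
For $Z\in\R^d$, write
\[
x:=\Pi_B(Z),\quad Y:=Z-x,\quad J:=\Pi_B'(Z),\quad M:=I+(z-1)J,
\]
and let $\Omega:=\{Z\notin B:x\in\C\}$. Define $\alpha_j(Z)$ and $\beta_j(Z)$ by
\[
\sum_j\alpha_jz^j=\det M,\qquad \sum_j\beta_jz^j=z\ip{x}{J\adj(M)x}.
\]
By \eqref{eq:J}, these coefficients are bounded and nonnegative, $\beta_0=0$, and $\alpha_d=\beta_d=0$ on $\Omega$. Since $JZ=Jx$ and $M-zJ=I-J$,
\begin{equation}\label{eq:gen}
\sum_j(\ip Zx\alpha_j-\beta_j)z^j=\ip{Z}{(I-J)\adj(M)x}.
\end{equation}
For $\theta>0$, the map $Z\mapsto x+\theta Y$ is bi-Lipschitz and preserves $x$ and $\Omega$. By Lemma~\ref{lem:scale}, the substitution defined by this map replaces $\det M\,dZ$ and $zJM^{-1}$ by their values at $z/\theta$, the former multiplied by $\theta^d$. Hence, for $f\ge0$,
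\begin{equation}\label{eq:hom}
\int_\Omega f(x,Y)\,\alpha_j\,dZ=\theta^{d-j}\int_\Omega f(x,\theta Y)\,\alpha_j\,dZ,
\end{equation}
and likewise with $\beta_j$ in place of $\alpha_j$.

\begin{lem}\label{lem:KR}
The minimizer is almost surely unique, and
\begin{align}
P_{j+1}&=\frac d\omega\int_\Omega\frac{\ip Zx\alpha_j-\beta_j}{|Z|^{d+2}}\,dZ, && 0\le j\le d-1,\label{eq:A}\\
P_{j+1}&=\frac1\omega\int_\Omega\Bigl(\frac{j\,\alpha_j}{|Z|^d}-\frac{d\,\beta_j}{|Z|^{d+2}}\Bigr)dZ, && 1\le j\le d.\label{eq:B}
\end{align}
Each term is separately integrable.
\end{lem}

\begin{proof}
For $j=d$, both sides of \eqref{eq:B} vanish. Let $j=k-1<d$ and consider \eqref{eq:max} with $A\in\R^{j\times d}$. We count its primal-dual solutions in the manner of the Kac--Rice formula \cite{AW}.

\emph{Step 1: Counting.} Almost surely, $N$ is not in the row space of $A$. Then the primal-dual solutions are the pairs $(Z,\lambda)$ with
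\[
Z\notin B,\qquad Ax=0,\qquad N=Y-A^\T\lambda .
\]
Locally, write $A=\tilde AQ(x)^\T$, where $Q(x)$ is a smooth orthonormal frame of $x^\perp$. The map $(Z,\lambda,\tilde A)\mapsto(N,A)$ is locally Lipschitz between spaces of equal dimension. With $\hat x:=x/|x|$, its differential satisfies
\[
dN+dA^\T\lambda=(I-J)dZ-A^\T d\lambda,\qquad dA\,\hat x=-|x|^{-1}AJ\,dZ,
\]
while $dA\,Q-d\tilde A$ depends only on $dZ$. Its Jacobian is therefore $|x|^{-j}|D|$, where
\[
D:=\det\begin{pmatrix}I-J&-A^\T\\ AJ&0\end{pmatrix}.
\]
By the area formula, almost every fibre is countable. Almost every fibre is also non-empty and convex, because it is the primal-dual solution set of a convex problem. Hence it is a single point. This proves uniqueness, and
\begin{equation}\label{eq:count}
P_{j+1}=\int_\Omega\int_{\R^j}(2\pi|x|^2)^{-j/2}\,\E_A\bigl[\phi(Y-A^\T\lambda)|D|\bigr]\,d\lambda\,dZ,
\end{equation}
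where the rows of $A$ are now standard Gaussian in $x^\perp$.

\emph{Step 2: Averaging over $A$.} Let $j\ge1$. Write $Y=a\hat x+W$ with $W\perp x$, so that $a>0$. Put $w:=|W|$ and $\rho:=\sqrt{1+|\lambda|^2}$. After recombining the rows, we may assume $\lambda=|\lambda|e_1$. Completing the square yields
\[
\E_A\bigl[\phi(Y-A^\T\lambda)|D|\bigr]=(2\pi)^{-d/2}\rho^{1-d}e^{-a^2/2-w^2/(2\rho^2)}\,\tilde\E|D|.
\]
Under $\tilde\E$, the first row has mean $|\lambda|W/\rho^2$ and covariance $\rho^{-2}I$ on $x^\perp$, and the other rows are unchanged. We claim that $D\ge0$ and
\begin{equation}\label{eq:ED}
\tilde\E D=\frac{(j-1)!}{\rho^2}\Bigl[j\alpha_j-\Bigl(j-\frac{a^2|\lambda|^2}{\rho^2}\Bigr)\frac{\beta_j}{|x|^2}\Bigr].
\end{equation}
By continuity, it suffices to treat $J\prec I$. Then $R:=J(I-J)^{-1}\succeq0$ satisfies $RY=0$, and
\[
D=\det(I-J)\det(ARA^\T)\ge0,\qquad \det M=\det(I-J)\det(I+zR).
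\]
Suppose that $w>0$. Choose an orthonormal basis of $Y^\perp$ whose first vector is $u=(w\hat x-aW/w)/|Y|$. In this basis, the columns of $A$ are independent, and all except the first are centered. In the Cauchy--Binet expansion of $\det(ARA^\T)$, the terms with non-principal minors of $R$ therefore have mean zero. A squared $j\times j$ minor of $A$ has mean
\[
\frac{j!}{\rho^2}\quad\text{if it avoids } u,\qquad
\frac{a^2}{|Y|^2}\Bigl(\frac{j!}{\rho^2}+(j-1)!\frac{|\lambda|^2w^2}{\rho^4}\Bigr)\quad\text{if it contains } u.
\]
After multiplication by $\det(I-J)$, the principal $j\times j$ minors of $R$ sum to $\alpha_j$. Those that contain $u$ sum to the coefficient of $z^j$ in
\[
\det M\,\bigl(1-\ip u{(I+zR)^{-1}u}\bigr)=z\ip u{J\adj(M)u}.
\]
This coefficient is $\beta_j/\ip xu^2=\beta_j|Y|^2/(|x|^2w^2)$. Using $|Y|^2=a^2+w^2$, we obtain \eqref{eq:ED}. If $w=0$, then $\beta_j=0$ and all columns are centered, so \eqref{eq:ED} holds as well.

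\emph{Step 3: Integrating over $\lambda$.} Insert \eqref{eq:ED} into \eqref{eq:count} and apply \eqref{eq:hom} with $\theta=\rho$. This gives
\[
P_{j+1}=\frac{(j-1)!}{(2\pi)^{(d+j)/2}}\int_\Omega\frac{e^{-w^2/2}}{|x|^j}\int_{\R^j}\frac{e^{-\rho^2a^2/2}}{\rho^{j+1}}
\Bigl[j\alpha_j-(j-a^2|\lambda|^2)\frac{\beta_j}{|x|^2}\Bigr]d\lambda\,dZ .
\]
By Lemma~\ref{lem:integral}, with $\gamma$ rescaled by $|x|$, and a partial integration,
\begin{align*}
P_{j+1}&=\int_\Omega\int_0^\infty\gamma^{j-1}\phi(Y+\gamma x)\,(j\alpha_j-\gamma^2\beta_j)\,d\gamma\,dZ\\
&=\int_\Omega\int_0^\infty\gamma^{j}\phi(Y+\gamma x)\,\bigl(\ip{Y+\gamma x}x\alpha_j-\gamma\beta_j\bigr)\,d\gamma\,dZ .
\end{align*}
The last expression is also valid for $j=0$, where \eqref{eq:count} reads $P_1=\int_\Omega\phi(Y)\alpha_0\,dZ$. Now apply \eqref{eq:hom} with $\theta=\gamma$ and use
\begin{equation}\label{eq:radial}
\int_0^\infty\gamma^{d-1}\phi(\gamma Z)\,d\gamma=\frac1{\omega|Z|^d},\qquad
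\int_0^\infty\gamma^{d+1}\phi(\gamma Z)\,d\gamma=\frac d{\omega|Z|^{d+2}}.
\end{equation}
The two expressions become \eqref{eq:B} and \eqref{eq:A}. The terms of \eqref{eq:A} are $O(|Z|^{-d-1})$ and hence integrable. The first term of \eqref{eq:B} is nonnegative and has the same integral as the first term of \eqref{eq:A}.
\end{proof}

To obtain Theorem~\ref{thm:law}, multiply \eqref{eq:A} by $z^j$ and sum by \eqref{eq:gen}. Then insert the second identity in \eqref{eq:radial} and substitute $G=\gamma Z$, noting that $X_\gamma=\gamma x$ and $J_\gamma=J$. \qed

\subsection{Proof of Theorem~\ref{thm:exit}}\label{app:exit}
We keep the notation of Section~\ref{app:law}. The matrix $M$ is the derivative of the Lipschitz map $Z+(z-1)\Pi_B(Z)$. By the Piola identity, the field $V:=|Z|^{-d}\adj(M)x$ satisfies, away from the origin,
\[
\dv V=\frac{\partial_z\det M}{|Z|^d}-d\,\frac{\ip x{J\adj(M)x}}{|Z|^{d+2}}-d\,\frac{\ip Z{(I-J)\adj(M)x}}{|Z|^{d+2}} .
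\]
Consider the coefficient of $z^{k-1}$. Its first two terms form the integrand of \eqref{eq:B} for $j=k$, and its third term is given by \eqref{eq:A} for $j=k-1$. Thus
\begin{equation}\label{eq:div}
\sum_{k=1}^d(P_k-P_{k+1})z^k=-\frac z\omega\int_\Omega\dv V\,dZ .
\end{equation}

By Definition~\ref{def:exit}, $\Omega=\{\tau>1\}$ up to a null set, and $\tau\in W^{1,1}_{\mathrm{loc}}(\R^d)$. Approximate $\mathbf 1_\Omega$ by $\min\{1,(\tau-1)_+/\varepsilon\}$ and integrate by parts. There is no contribution from infinity, because $|V|=O(|Z|^{-d})$. In polar coordinates, \eqref{eq:div} becomes
\begin{equation}\label{eq:flux}
\sum_{k=1}^d(P_k-P_{k+1})z^k=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_1^{1+\varepsilon}\E\Bigl[\frac zu\ip{\nabla\tau(G)}{\adj(M)x}\Bigr]du,
\end{equation}
where $x$ and $M$ are evaluated at $Z=uG/\tau(G)$.

Let $F_u(G):=\frac{\tau(G)}u\Pi_B\bigl(\frac{uG}{\tau(G)}\bigr)$, so that $F_1=F$. For almost every $(u,G)$, the chain rule and $JZ=Jx$ give $F_u'=J+u^{-1}(I-J)x\nabla\tau^\T$. Since $(z-1)(I-J)=zI-M$, the matrix determinant lemma yields
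\begin{equation}\label{eq:detlemma}
\det\bigl(I+(z-1)F_u'\bigr)=\Bigl(1-\frac{\ip{\nabla\tau}x}u\Bigr)\det M+\frac zu\ip{\nabla\tau}{\adj(M)x}.
\end{equation}
Each term is bounded by a constant multiple of $1+|\nabla\tau|$.

We show that $\ip{\nabla\tau}x=1$ almost surely at $u=1$. Let $Z\in\U\setminus B$ with $\tau(Z)=1$. By homogeneity and continuity of $\tau$, every neighborhood of $Z$ meets both $\Omega$ and its complement in positive measure. The bi-Lipschitz map $Z\mapsto x+\theta Y$ preserves $\Omega$, so the same is true at $x+\theta Y$. Hence $\tau(x+\theta Y)=1$ for $\theta$ near $1$. At points of differentiability, this gives $\ip{\nabla\tau}Y=0$, while $\ip{\nabla\tau}Z=1$ by homogeneity.

Consequently, the first term on the right of \eqref{eq:detlemma} tends to zero in mean as $u\downarrow1$. On the open set $\U\cap\{\tau>0\}$, which has full measure, $F_u\to F$ locally uniformly with locally bounded Lipschitz constants. By weak continuity and the integrable bound, the mean of the left side of \eqref{eq:detlemma} tends to $\E\det(I+(z-1)F')$ as $u\downarrow1$ outside a null set. Inserting this into \eqref{eq:flux} completes the proof. \qed

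\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
Let $G=\sum_i\sigma_iu_iv_i^\T$ have distinct positive singular values.

\emph{Step 1: The projection path.} Suppose that $\nu,\delta>0$ are such that the weights $\pi_i:=\min\{1,(\sigma_i-\nu)_+/\delta\}$ sum to $r$. Set
\begin{equation}\label{eq:path}
\xi_i:=\delta\pi_i\quad(g=\ell_\infty),\qquad
\xi_i:=\min\Bigl\{\frac{\delta\sigma_i}{\delta+\nu},(\sigma_i-\nu)_+\Bigr\}\quad(g=\ell_2),
\end{equation}
as well as $\eta:=\sigma-\xi$ and $X:=\sum_i\xi_iu_iv_i^\T$. Both $\xi$ and $\eta$ are nonnegative and non-increasing. For $g=\ell_2$, we have $\xi_i=(\delta/\nu)\pi_i\eta_i$.

In both cases, $\pi_i=1$ if $\eta_i>\nu$, and $\pi_i=0$ if $\eta_i<\nu$. Thus $\pi$ is a convex combination of indicators of index sets that carry $r$ largest entries of $\eta$. It follows that $X$ is a positive multiple of a subgradient of $\|\cdot\|_{g^D,r}$ at $G-X\ne0$. Equivalently, $X$ is the projection of $G$ onto the ball of radius $\|X\|_{g,r*}$. Its rank is $\#\{i:\sigma_i>\nu\}$.

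Since $\delta\sum_i\pi_i=\min_{0\le h\le n}\{h\delta+\sum_{i>h}(\sigma_i-\nu)_+\}$, the largest admissible $\delta$ for a given $\nu\le\sigma_{r+1}$ is
\[
\delta(\nu)=\min_{1\le t\le r}\frac1t\sum_{i>r-t}(\sigma_i-\nu)_+ .
\]
For a minimizing $t$, we have $\sigma_i\ge\nu+\delta(\nu)$ if $i\le r-t$, and $\sigma_i\le\nu+\delta(\nu)$ otherwise. In particular,
\begin{equation}\label{eq:sr}
\nu+\delta(\nu)\ge\sigma_r .
\end{equation}
First keep $\nu=\sigma_{r+1}$ and raise $\delta$ from $0$ to $\delta(\sigma_{r+1})=\sigma_r-\sigma_{r+1}$. Then lower $\nu$ to $0$ with $\delta=\delta(\nu)$. Along this curve, each $\xi_i$ is continuous and non-decreasing, and so is the radius. For $g=\ell_2$, the curve runs from $0$ to $G$. For $g=\ell_\infty$, it ends at radius $\delta(0)$. At any larger radius $\gamma$, the projection has singular values $\min\{\sigma_i,\gamma\}$ and hence full rank.

Therefore the rank along the projection path is non-decreasing and at least $r$. By Theorem~\ref{thm:law}, $\rk(X^\star)\ge r$ almost surely. The last point $F(G)$ of rank at most $q$ has $\nu=\sigma_{q+1}$ and $\delta=\delta(\nu)$, which gives \eqref{eq:delta} and \eqref{eq:xi}.

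\emph{Step 2: Regularity.} Let $\U:=\{\sigma_r>0\}$, whose complement has codimension at least $4$. By \eqref{eq:delta}, \eqref{eq:path} and \eqref{eq:sr}, $\tau:=\|F\|_{g,r*}$ extends to a locally Lipschitz function on $\U$ with $|\nabla\tau|\le C_n\sigma_1/\sigma_r$. The density of $\sigma$ is proportional to
\begin{equation}\label{eq:density}
e^{-|\sigma|^2/2}\prod_i\sigma_i^{m-n}\prod_{i<l}(\sigma_i^2-\sigma_l^2).
\end{equation}
It contains the factor $\sigma_r^2-\sigma_{r+1}^2\le\sigma_r^2$, so that $\E[\sigma_1/\sigma_r]<\infty$. Hence $\tau$ is an exit radius of $\{\rk\le q\}$.

\emph{Step 3: The eigenvalues of $F'$.} The map $F$ commutes with orthogonal multiplication from either side. Differentiating this property shows that $u_iv_l^\T\pm u_lv_i^\T$ are eigenvectors of $F'$ with the eigenvalues in (b). Likewise, the matrices $u_iv^\T$ with $v\perp v_1,\dots,v_n$ are eigenvectors with the eigenvalues in (c). On the span of the $u_iv_i^\T$, the derivative acts as $\partial\xi/\partial\sigma$. Almost surely, $t$ is locally constant, and then $\xi_i$ depends only on $\sigma_i,\dots,\sigma_n$. Thus $\partial\xi/\partial\sigma$ is triangular, and its non-zero diagonal entries are those in (a).

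All these numbers lie in $[0,1]$, because $\xi$ and $\eta$ are nonnegative and non-increasing. Hence $\det(I+(z-1)F')=\E[z^{K_q}\mid G]$. Theorem~\ref{thm:exit} gives $P_k-P_{k+1}=\Prob(K_q=k)$, and summation proves \eqref{eq:rank}.

\emph{Step 4: Moments.} We use a scaling argument akin to the conic Steiner formula of \cite{MT}. For $\theta>0$, the matrix $\Gamma_\theta(G):=G+(\theta-1)F(G)$ has the singular values $\eta+\theta\xi$, which are again distinct and positive. Its exit parameters are $(\nu,\theta\delta)$, with the same weights $\pi$. Therefore $F\circ\Gamma_\theta=\theta F$ and $\Gamma_\theta^{-1}=\Gamma_{1/\theta}$. Also, $\det\Gamma_\theta'>0$ by Step~3. Lemma~\ref{lem:scale} and a change of variables give
\[
\Prob(K_q=k)=\theta^k\int\Prob(K_q=k\mid G)\,\phi(\Gamma_\theta(G))\,dG .
\]
Since $T_q=\ip GF$, this means that
\[
\E\Bigl[e^{-(\theta-1)T_q-(\theta-1)^2|F|^2/2}\,\Big|\,K_q\Bigr]=\theta^{-K_q}.
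\]
Because $|F|^2\le T_q\le|G|^2$, we may differentiate twice at $\theta=1$. This yields $\E[T_q\mid K_q]=K_q$ and $\Var(T_q\mid K_q)=K_q+\E[|F|^2\mid K_q]\le2K_q$. \qed

\subsection{Singular Value Gaps}
From now on, $m=n$. The density $\psi$ in \eqref{eq:density} is log-concave on the chamber $\sigma_1>\dots>\sigma_n>0$. Hence every linear form $V$ in $\sigma$ that is positive on the chamber satisfies $V\asymp_P\E V$. We also use $\sqrt n-\sqrt i\le\E\sigma_i\le2\sqrt n$, which follows from \cite{DS} applied to an $n\times i$ submatrix and to $G$.

The order in the next lemma is the one predicted by the quarter-circle law (see \cite{NTV} for related tail bounds). Since we need constants that are uniform in the index, we give a proof. It rests on an identity of loop equation type.

\begin{lem}\label{lem:gap}
The gaps $\Delta_i:=\sigma_i-\sigma_{i+1}$ satisfy $\E\Delta_i\asymp i^{-1/3}n^{-1/6}$ for all $1\le i<n$.
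\end{lem}

\begin{proof}
We may assume $n\ge8$. Drop the order between $\sigma_i$ and $\sigma_{i+1}$. On the resulting convex set, $\psi/\Delta_i$ is log-concave and symmetric in these two variables. Therefore $\Delta_i$ has density $yh_i(y)$, $y>0$, with $h_i$ even and log-concave.

Let $H_i:=h_i(0)$ and $H_0:=0$, and let $y_0$ be the point at which $h_i$ falls to $H_i/e$. Then $H_i/e\le h_i\le H_i$ on $[0,y_0)$, and $h_i(y)\le H_ie^{-y/y_0}$ for $y>y_0$. This implies $H_iy_0^2\asymp1$ and $\E\Delta_i\asymp y_0\asymp H_i^{-1/2}$. It remains to show that $H_i\asymp i^{2/3}n^{1/3}$.

Fix $i$. For $l\ne i$, let $v_l:=\sigma_l/(\sigma_i^2-\sigma_l^2)$, and let $S:=\sum_{l\ne i}\sigma_i/(\sigma_i^2-\sigma_l^2)$. Then $\partial_i\psi=(2S-\sigma_i)\psi$, and direct differentiation gives
\begin{align*}
\partial_i^2\psi+\sigma_i^{-1}\partial_i\psi&=\Bigl((2S-\sigma_i)^2-2-4\sum_{l\ne i}v_l^2\Bigr)\psi,\\
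\sum_{l\ne i}\partial_l(v_l\psi)&=\Bigl(S^2-\sigma_iS+n-1-\sum_{l\ne i}v_l^2\Bigr)\psi .
\end{align*}
In the second line, pairs of terms are combined by
$\frac{\sigma_lv_l-\sigma_hv_h}{\sigma_l^2-\sigma_h^2}=\frac{\sigma_i^2}{(\sigma_i^2-\sigma_l^2)(\sigma_i^2-\sigma_h^2)}$. Consequently,
\[
\partial_i^2\psi+\sigma_i^{-1}\partial_i\psi-4\sum_{l\ne i}\partial_l(v_l\psi)=(\sigma_i^2-4n+2)\psi .
\]
Each term is a polynomial times a Gaussian, and we integrate over the chamber. Boundary terms arise only on the walls $\Delta_i=0$ and $\Delta_{i-1}=0$. The first term contributes $-(H_i+H_{i-1})$ and the third $-2(H_i+H_{i-1})$. For $i<n$, the second term integrates to $\E\sigma_i^{-2}$. Hence
\begin{equation}\label{eq:H}
3(H_i+H_{i-1})=4n-2-\E\sigma_i^2+\E\sigma_i^{-2},\qquad 1\le i<n .
\end{equation}
For $i=n$, the same integration gives
\[
3H_{n-1}+1+2\sum_{l<n}\E(\sigma_l^2-\sigma_n^2)^{-1}+\E\sigma_n^2=4n-2 .
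\]
Thus $\E\sigma_i^{-2}\le2n/(n-i)$ for $i<n$, and $H_i\le2n$ by \eqref{eq:H}.

Subtracting consecutive instances of \eqref{eq:H} yields
\begin{equation}\label{eq:rec}
3(H_{l+1}-H_{l-1})=\E[\Delta_l(\sigma_l+\sigma_{l+1})]+\E[\sigma_{l+1}^{-2}-\sigma_l^{-2}]\ge0 .
\end{equation}
For $l+1\le n/2$, log-concavity shows that the first expectation is of order $\sqrt n\,\E\Delta_l\asymp\sqrt{n/H_l}$. The second expectations are nonnegative and sum to at most $4$ over this range. Moreover, $n^{1/6}\Delta_1$ converges in distribution to a positive variable \cite{Soshnikov,RRV}. By log-concavity, $\E\Delta_1\asymp n^{-1/6}$, that is, $H_1\asymp n^{1/3}$.

Let $i\le n/2$ and $\bar H:=\max_{l\le i}H_l$. Summing \eqref{eq:rec} over every second index gives
\[
H_l\gtrsim l\sqrt{n/\bar H},\qquad 1\le l\le i,
\]
where the case $l=1$ follows from $H_1\asymp n^{1/3}$. Using this in \eqref{eq:rec} once more,
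\[
\bar H\lesssim n^{1/3}+\sum_{l<i}\sqrt{n/H_l}\lesssim n^{1/3}+(n\bar H)^{1/4}i^{1/2}.
\]
Hence $\bar H\lesssim i^{2/3}n^{1/3}$, and the lower bound becomes $H_i\gtrsim i^{2/3}n^{1/3}$. For $i>n/2$, \eqref{eq:rec} gives $2n\ge H_i\ge H_{i-2}\ge\cdots\gtrsim n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold} and Corollary~\ref{cor:limits}}\label{app:threshold}
Let $s:=q-r$. Summing the gaps in Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:diff}
\sigma_i-\sigma_{q+1}\asymp_P(q+1-i)\,q^{-1/3}n^{-1/6},\qquad i\le q .
\end{equation}
Taking $q=n-1$ and using $\sigma_n\lesssim_Pn^{-1/2}$ \cite{Edelman}, we also obtain $\sigma_r\asymp_P(n-r)/\sqrt n$. Further, $\sigma_1$ and $\bar\sigma:=\frac1n\sum_i\sigma_i$ are both $\asymp_P\sqrt n$.

Write $\xi^\infty,T^\infty$ for the spectral case and $\xi^F,T^F$ for the Frobenius case. Choosing $t=\min\{r,s+1\}$ in \eqref{eq:delta} gives
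\[
r\delta\le2q\,(\sigma_{r-t+1}-\sigma_{q+1}).
\]
On the other hand, with $i=\lceil(r+q)/2\rceil$,
\[
r\delta=\sum_l\xi^\infty_l\ge i\,\xi_i^\infty\ge\frac q2\,(\sigma_i-\sigma_{q+1}).
\]
By \eqref{eq:diff}, $r\delta\asymp_P(s+1)q^{2/3}n^{-1/6}$. Chebyshev's sum inequality gives $\bar\sigma\,r\delta\le T^\infty\le\sigma_1r\delta$. Therefore
\[
T^\infty\asymp_P(s+1)q^{2/3}n^{1/3}.
\]

By \eqref{eq:path}, $\xi_i^F=\xi_i^\infty\max\{1,\sigma_i/(\delta+\sigma_{q+1})\}$. Together with \eqref{eq:sr} and the sum inequality, this yields
\begin{equation}\label{eq:compare}
\max\Bigl\{T^\infty,\ \frac{\bar\sigma^2\,r\delta}{\delta+\sigma_r}\Bigr\}\le T^F\le\frac{\sigma_1}{\sigma_r}\,T^\infty .
\end{equation}
The upper bound is $\asymp_P\kappa_q$. For $r\le n/2$, so is the first lower bound. For $r>n/2$, so is the second, because then $\delta\lesssim_P(s+1)/\sqrt n\le(n-r)/\sqrt n$. Thus $T_q\asymp_P\kappa_q$ for both norms.

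By \eqref{eq:moments} and the inequalities of Markov and Cantelli,
\[
\Prob(T_q\le2K_q\mid K_q)\ge\frac12,\qquad
\Prob(T_q\ge K_q/2\mid K_q)\ge\frac{K_q}{K_q+8}\ge\frac19 .
\]
Hence $\Prob(K_q<k)\le2\,\Prob(T_q\le2k)$ and $\Prob(K_q\ge k)\le9\,\Prob(T_q\ge k/2)$. With \eqref{eq:rank}, this proves Theorem~\ref{thm:threshold}.

As $n\to\infty$, we have $\kappa_q\to\infty$. Thus $K_q\to\infty$ in probability, and $K_q/T_q\to1$ in probability by \eqref{eq:moments}. It therefore suffices to prove Corollary~\ref{cor:limits} for $T_q$.

For fixed $r$ and $q$, \eqref{eq:compare} gives $T_q=(2+o_P(1))\sqrt n\,r\delta$ for both norms. Moreover, $n^{1/6}(\sigma_i-\sigma_{q+1})\to2^{-2/3}(a_i-a_{q+1})$ jointly in distribution. This proves Item~i.

In Item~ii, the quarter-circle law gives $\sigma_{q+1}/\sqrt n\to\bar\nu$. The equation $\sum_i\pi_i=r$ then gives $\delta/\sqrt n\to\bar\delta$, because the integral that defines $\bar\delta$ is strictly decreasing in $\bar\delta$. Inserting \eqref{eq:path} into $T_q=\sum_i\sigma_i\xi_i$ completes the proof. \qed

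\end{document}
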